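# Forecasts and Risk Aversion in Online Booking: A Sharp Threshold at Logarithmic Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Competitive analysis of online booking needs neither forecasts nor risk neutrality, but its guarantee $1/\Delta$ can be arbitrarily small when fares are widely spread. We ask how much of this loss a risk-averse seller recovers when forecasts are available. We study a single leg with divisible capacity and independent demands, in a model that contains the classical static and single-seat dynamic models. One policy, which uses only mean demands truncated at capacity, is at least as good as receiving the fraction $e^{-\pi^2/6}$ of the clairvoyant revenue. This holds for all fares, all arrival orders, and all smooth concave utilities with relative risk aversion at most 1. For logarithmic utility no larger fare-independent constant is possible. For constant relative risk aversion $\gamma>1$, knowing the entire demand distribution improves the worst-case guarantee $1/\Delta$ by a factor of at most $\gamma/(\gamma-1)$. This factor is asymptotically exact for bid-price control over a wide fare range. For every $\gamma$ and every fare set, we determine the best guarantee up to an absolute constant.

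---

Classical revenue management assumes that the seller can forecast demand and is neutral to risk. Ball and Queyranne [1] dropped both assumptions together. For a single leg with fares $f_1>\dots>f_m$, they gave booking limits that earn the fraction $1/\Delta$ of the clairvoyant revenue on every order sequence, where

$$\Delta=1+\sum_{i=2}^m(1-r_i),\qquad r_i=f_i/f_{i-1}.$$

They also showed that no policy, even a randomized one, guarantees more. In their bid-price problem any fare in $[f_{\min},f_{\max}]$ may be offered, and the same results hold with $\Delta=1+\ell$, where $\ell=\ln(f_{\max}/f_{\min})$.

A seller who keeps both assumptions is much better placed. By the prophet inequality [13], a risk-neutral seller facing independent offers with known distributions earns half of the clairvoyant's expected revenue, whatever the fares. Neither result says which assumption accounts for the gap. We keep the forecast, vary the attitude to risk, and find that the answer changes abruptly at logarithmic utility.

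We use the continuous problem, in which orders may be partly accepted, and we scale capacity to 1. The fare set $F$ is finite or an interval. An *instance* consists of finitely many independent *streams*. Stream $t$ is a random pair $(\varphi_t,d_t)\in F\times[0,1]$ with finitely many possible values, giving a fare and a quantity. Demand in excess of capacity is ignored. An adversary who sees all realized values may split each stream into finitely many orders and present the orders in any sequence. Each order shows its stream, fare and size.

An instance is *monotone* if, whenever a stream can take values $(f,d)$ and $(f',d')$ with $f'<f$ and $d>0$, we have $d'\le d$. This covers two standard models:

- the static model [18, 5], in which each stream has a fixed fare and a random demand;
- the dynamic model [16], in which each period brings at most one single-seat request at a random fare.

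Poisson arrivals with random group sizes are also covered, since their class totals are independent.

Let $R$ be the revenue of a policy and $Z$ the offline optimal revenue. For constant relative risk aversion $\gamma\ge0$, the certainty equivalent of a random revenue $X$ is

$$CE_\gamma(X)=\left(E X^{1-\gamma}\right)^{1/(1-\gamma)},\qquad CE_1(X)=\exp(E\ln X).$$

Define

$$\rho_\gamma(F)=\inf_{\text{instances}}\ \sup_{\text{policies}}\ \inf_{\text{adversaries}}\ \frac{CE_\gamma(R)}{CE_\gamma(Z)},$$

where the instances are monotone and always have $Z>0$. The policy may depend on the instance, so it knows the demand distribution exactly. If it could not, the value would be $1/\Delta$ for every $\gamma$. This follows from [1], because every fixed order sequence is an instance and $CE_\gamma(R)\le ER$.

For $\gamma\le1$ we prove that $\rho_\gamma(F)\ge e^{-\pi^2/6}\approx0.193$ for every $F$, and that this constant is best possible at $\gamma=1$ (Theorem 1). The policy depends neither on the utility function nor on the sizes of the fares. For $\gamma>1$ the governing quantity is a risk-adjusted form of $\Delta$:

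$$\Delta_\gamma=1+\sum_{i=2}^m(1-r_i)\,\frac{1-r_i^{\gamma-1}}{1-r_i^{\gamma}}\quad(F\text{ finite}),\qquad \Delta_\gamma=1+\frac{\gamma-1}{\gamma}\,\ell\quad(F\text{ an interval}). \tag{1}$$

It tends to 1 as $\gamma\downarrow1$ and to $\Delta$ as $\gamma\to\infty$. We prove that $c_0/\Delta_\gamma\le\rho_\gamma(F)\le1/\Delta_\gamma$ for an absolute constant $c_0>0$ (Theorems 2 and 3). For an interval and fixed $\gamma>1$, we prove that $\rho_\gamma\Delta_\gamma\to1$ as $\ell\to\infty$ (Theorem 4).

**Example:** *Bids range from \$1 to \$1,000,000, and the instance is monotone. What fraction of the clairvoyant's certainty equivalent can be guaranteed?*

**Answer:** *Without a forecast, about 6.7%. With mean demands and logarithmic utility, at least 19.3%, and this remains true however far the range is widened. With the full distribution and $\gamma=2$, at most 12.7%. With $\gamma=5$, at most 8.3%.* □

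These are statements about worst cases, and a forecast may be worth more on a particular instance. In our hard instances, each class either fills the capacity or is absent. Also, $1/\Delta$ exceeds $e^{-\pi^2/6}$ when $\Delta<5.18$, so the new policy improves the guarantee only for wide fare ranges.

Work following [1] has added demand bounds [14] and advice [2] while keeping a guarantee for each order sequence. Risk-sensitive booking and pricing have been studied by dynamic programming [3, 17]. Christianson et al. [6] find phase transitions for risk-sensitive online algorithms with adversarial input, where the risk comes from the algorithm's own randomization.

Among prophet inequalities, Oliveira, Singh and Singla [19] obtain the ratio $1/2$ for expected welfare with divisible items. Ezra et al. [9] study the expected ratio of online to offline reward, and Feng et al. [10] study mean-only information. Concave aggregation across agents is treated in [7, 11]. One stopping rule for all utilities of the selected reward is treated in [20]. With a single indivisible item, the utility can be absorbed into the rewards. Here it applies to a sum of sales, so the seller can hedge and that reduction is unavailable. To our knowledge, the constant $e^{-\pi^2/6}$, the threshold at $\gamma=1$ and the quantity $\Delta_\gamma$ are new in this setting.

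Several ingredients are borrowed. Low-before-high arrival is known to be the worst case for nested policies [14], and Lemma 1 is an analogue of this. Exponentially decaying acceptance rates appear in contention resolution [15]. Proposition 2 combines Kelly's betting argument [12] with the record process of the secretary problem. The tracking rule in Theorem 4 adapts the threat-based policy for one-way trading [8].

Throughout, the *robust policy* is the deterministic policy of [1, Theorems 5 and 7], which has $R\ge Z/\Delta$ on every sequence. To *mix* policies with weights summing to 1 is to run each on its own copy of the capacity and accept the weighted average of their quantities. This is feasible and earns the weighted average of their revenues. Section 1 treats $\gamma\le1$ and Section 2 treats $\gamma>1$. Two longer proofs are in the Appendix.

## 1 Risk Aversion up to the Logarithm

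### 1.1 Derivation of Results

Call a differentiable utility $u$ on $(0,\infty)$ *moderate* if $u'$ is positive and nonincreasing and $xu'(x)$ is nondecreasing. For twice differentiable $u$, this says that relative risk aversion lies in $[0,1]$ everywhere. In this section, outcomes with $Z=0$ contribute zero to every expectation involving revenues.

A *type* is a pair $g=(t,f)$ whose demand $D_g=d_t\mathbf 1\{\varphi_t=f\}$ has mean $\nu_g>0$. Number the types $1,\dots,k$ so that their fares satisfy $p_1\ge\dots\ge p_k$. Put

$$\mu_0=0,\qquad\mu_g=\nu_1+\dots+\nu_g,\qquad c_g=\tfrac12(\mu_{g-1}+\mu_g),\qquad a_g=e^{-c_g}.$$

**Exponential Control:** *Let $\hat D_g$ be the type-$g$ demand seen so far. Accept just enough of each order to keep the unsold capacity equal to $\prod_g(1-a_g\hat D_g)$.*

An order of size $x$ lowers this product by at most $x$, so the policy is feasible.

**Lemma 1** *For every arrival sequence, exponential control earns*

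$$R\ \ge\ \sum_{g}p_g\,a_gD_g\prod_{h>g}(1-a_hD_h).$$

**Proof.** Fix $j$. Each sale to a type $g\le j$ equals the decrease in $\prod_{g\le j}(1-a_g\hat D_g)$ times the current value of $\prod_{h>j}(1-a_h\hat D_h)$. The second product is never below its final value. So the total sold to types $1,\dots,j$ is at least

$$\Big(1-\prod_{g\le j}(1-a_gD_g)\Big)\prod_{h>j}(1-a_hD_h)=\sum_{g\le j}a_gD_g\prod_{h>g}(1-a_hD_h).$$

Multiply by $p_j-p_{j+1}\ge0$, with $p_{k+1}=0$, and sum over $j$. □

The offline optimum serves the types in the order $1,\dots,k$. Let $z_g$ be its revenue from type $g$. Split $Z=H_g+L_g$, where $H_g=\sum_{h<g}z_h$ and $L_g=\sum_{h\ge g}z_h$. The next lemma is the only place in this section's guarantee where independence is used.

**Lemma 2** *Let $V>0$ be nonincreasing with $zV(z)$ nondecreasing, scaled so that $E[ZV(Z)]=1$. Put $Q_g=E[V(Z)L_g]$, so that $Q_1=1$ and $Q_{k+1}=0$. Then, for every type $g$:*

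(a) $Q_g-Q_{g+1}\ge\nu_gQ_g$;

(b) $E[D_gV(Z)H_g]\le\nu_g$;

(c) *if the instance is monotone,* $E[D_gV(Z)H_g]\le\nu_g(1-Q_g)$.

**Proof.** The function $LV(H+L)$ is nonincreasing in $H$. It is nondecreasing in $L$, being the product of $L/(H+L)$ and $(H+L)V(H+L)$. Likewise $HV(H+L)$ is nondecreasing in $H$ and nonincreasing in $L$.

Let $t$ be the stream of type $g$, and condition on all other streams. With stream $t$ deleted, let $H^0$ be the offline revenue from types $h<g$, and let $s^0$ be the capacity they leave. Whatever value stream $t$ takes, $H_g\ge H^0$ and the capacity left is at most $s^0$. Both are equalities if its fare is at most $p_g$, and in particular if $D_g>0$.

(a) Put $b=p_gs^0V(H^0+p_gs^0)$, with $b=0$ if $s^0=0$. Since $L_g\le p_gs^0$, we always have $V(Z)L_g\le b$. If $D_g>0$, then

$$z_g=p_g\min\{D_g,s^0\}\ge p_gs^0D_g\qquad\text{and}\qquad Z\le H^0+p_gs^0.$$

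Hence $V(Z)z_g\ge bD_g$. Averaging first over stream $t$ gives $Q_g-Q_{g+1}=E[V(Z)z_g]\ge\nu_gE[b]\ge\nu_gQ_g$.

(b) Let $Z^0\le Z$ be the offline revenue without stream $t$. If $D_g>0$, then $V(Z)H_g=V(Z)H^0\le V(Z^0)Z^0$. Now $Z^0$ is independent of $D_g$, and $E[V(Z^0)Z^0]\le E[V(Z)Z]=1$.

(c) Regard $U=V(Z)H_g$ as a function of the value of stream $t$. Take two values $v,v'$ with $D_g(v)>D_g(v')$, so that $v=(p_g,d)$ with $d>0$. Then $H_g(v')\ge H^0=H_g(v)$. We claim that $L_g(v')\le L_g(v)$.

*Case I: the fare of $v'$ exceeds $p_g$.* Under $v'$, the types $h\ge g$ have no more demand and no more capacity than under $v$.

*Case II: the fare of $v'$ is at most $p_g$.* Its quantity is then at most $d$, by the choice of $v'$ if the fares are equal and by monotonicity otherwise. The capacity is the same, and the offer of stream $t$ is no better in either fare or quantity.

In both cases the claim holds, so $U(v')\ge U(v)$. Thus $D_g$ and $U$ are oppositely ordered, and their conditional covariance is at most zero. It follows that $E[D_gU]\le\nu_gE[U]=\nu_g(1-Q_g)$. □

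**Proposition 1** *For every monotone instance, every adversary and every moderate $u$, exponential control satisfies $Eu(R)\ge Eu(e^{-\pi^2/6}Z)$.*

**Proof.** Put $c=e^{-\pi^2/6}$. Since $y\mapsto u(e^y)$ is convex,

$$u(R)-u(cZ)\ \ge\ cZu'(cZ)\Big(\frac{\pi^2}{6}-\ln\frac ZR\Big).$$

Let $V(z)$ be $u'(cz)$, scaled as in Lemma 2. It suffices to show that $E[V(Z)Z\ln(Z/R)]\le\pi^2/6$.

Define $\lambda(x)=-\ln(1-e^{-x})=\sum_{j\ge1}e^{-jx}/j$. This function is convex and decreasing, and

$$\int_0^\infty\lambda(x)\,dx=\frac{\pi^2}{6},\qquad\int_0^\infty e^{-x}\lambda(x)\,dx=1. \tag{2}$$

In Lemma 1, replace $p_gD_g$ by $z_g\le p_gD_g$, and apply Jensen's inequality to the logarithm with weights $z_g/Z$. Since $-\ln(1-a_hD_h)\le D_h\lambda(c_h)$, we obtain

$$Z\ln\frac ZR\ \le\ \sum_gc_gz_g+\sum_h\lambda(c_h)D_hH_h. \tag{3}$$

By Lemma 2(c),

$$E\Big[V(Z)Z\ln\frac ZR\Big]\ \le\ \sum_gc_g(Q_g-Q_{g+1})+\sum_g\nu_g\lambda(c_g)(1-Q_g). \tag{4}$$

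Let $Q(x)$ be linear on each interval $I_g=[\mu_{g-1},\mu_g]$, with end values $Q_g$ and $Q_{g+1}$, and let it be zero beyond $\mu_k$. On $I_g$, Lemma 2(a) gives $-Q'(x)\ge Q_g\ge Q(x)$. Therefore $q(x)=e^xQ(x)$ is nonincreasing, with $q(0)=1$.

Because $c_g$ is the midpoint of $I_g$, the first sum in (4) equals $\int_0^\infty x(-Q'(x))\,dx=\int_0^\infty Q$. By convexity, $\nu_g\lambda(c_g)\le\int_{I_g}\lambda$, so the second sum is at most $\int_0^\infty\lambda(1-Q)$. The right side of (4) is thus at most

$$\frac{\pi^2}{6}+\int_0^\infty q(x)e^{-x}(1-\lambda(x))\,dx.$$

The increasing function $1-\lambda$ changes sign at a point $x^*$. By (2), the last integral is unchanged if $q(x)$ is replaced by $q(x)-q(x^*)$. Its integrand is then nowhere positive. □

We next show that neither the full distribution nor knowledge of the arrival order would improve the constant.

**Proposition 2** *For every $\delta>0$ there is a finite $F$ with $\rho_1(F)\le e^{-\pi^2/6}+\delta$. This is true even for static instances with low-before-high arrivals.*

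**Proof.** Let $f_i=r^{i-1}$ and $h_i=(m-i+1)/m$ for $i=1,\dots,m$. Class $i$ is present, with one order for the whole capacity, independently with probability $1/(mh_i)$. Class $m$ is always present. The probability that classes $1,\dots,i-1$ are all absent is $h_i$. The classes arrive in the order $m,\dots,1$. Let $\tau$ be the last class present, so that $Z=f_\tau$.

Take any policy, deterministic or randomized, and let $x_i$ be its sale to class $i$. Then $R\le Z(x_\tau+r)$. Put

$$y_i=\frac{x_i+r}{1+mr},\qquad\xi_i=\frac{y_i}{1-\sum_{j>i}y_j}\in(0,1].$$

We have $y_\tau=\xi_\tau\prod_{j>\tau}(1-\xi_j)$. Dropping the factors of absent classes gives

$$\ln y_\tau\le\sum_{i\text{ present}}\big(\mathbf 1\{\tau=i\}\ln\xi_i+\mathbf 1\{\tau<i\}\ln(1-\xi_i)\big).$$

When class $i$ is present, the conditional probability that $\tau=i$ is $h_i$, given everything that determines $\xi_i$. For all $\xi$,

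$$h\ln\xi+(1-h)\ln(1-\xi)\le-\eta(h),\qquad\text{where }\eta(h)=-h\ln h-(1-h)\ln(1-h).$$

Hence

$$E\ln\frac RZ\ \le\ \ln(1+mr)-\frac1m\sum_{i=1}^m\frac{\eta(h_i)}{h_i}.$$

The function $\eta(h)/h$ is decreasing, and its integral over $(0,1)$ is $1+(\pi^2/6-1)=\pi^2/6$. Take $r=m^{-2}$ and let $m\to\infty$. □

The two propositions give the first main result.

**Theorem 1** *On monotone instances of the continuous problem, exponential control satisfies $Eu(R)\ge Eu(e^{-\pi^2/6}Z)$ simultaneously for all moderate $u$. In particular $\rho_\gamma(F)\ge e^{-\pi^2/6}$ for all $F$ and $0\le\gamma\le1$. Moreover,*

$$\inf_F\rho_1(F)=e^{-\pi^2/6}.$$

### 1.2 Weaker Assumptions

A fare-independent guarantee survives without monotonicity and with only rough forecasts.

**Proposition 3** *For any instance, suppose exponential control is run with estimates $\hat\nu_g\in[\nu_g/\alpha,\alpha\nu_g]$, where $\alpha\ge1$. Then $Eu(R)\ge Eu(e^{-\alpha(1+\pi^2/6)}Z)$ for every adversary and every moderate $u$.*

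**Proof.** Follow the proof of Proposition 1 with the new constant. Inequality (3) holds with the estimated midpoints $\hat c_g\le\alpha c_g$. Since $Q(x)\le e^{-x}$, its first sum contributes at most $\alpha\int_0^\infty Q\le\alpha$. By Lemma 2(b), its second sum contributes at most

$$\sum_g\nu_g\lambda(\hat c_g)\le\alpha\sum_g\hat\nu_g\lambda(\hat c_g)\le\alpha\pi^2/6.\qquad\square$$

Sales can also be restricted to whole seats when there are $m$ fares, $n>m$ seats and integer orders that may be split. Scale the continuous sales by $1-m/n$, and round the cumulative sale at each fare up to an integer. This uses at most $n$ seats and never exceeds an order. It earns at least $(1-m/n)R$.

## 2 Risk Aversion beyond the Logarithm

From now on $\gamma>1$ and $\varepsilon=\gamma-1$. Such a seller wants $ER^{-\varepsilon}$ to be small, and so gives great weight to rare outcomes with low demand. The adversary can use this weight to make many fare levels matter at once.

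### 2.1 Multiple Fare Classes

**Theorem 2** *For every $F$ and every $\gamma>1$, $\rho_\gamma(F)\le1/\Delta_\gamma$. This is true even for static instances with low-before-high arrivals.*

**Proof.** First let $F$ be finite, scaled so that $f_1=1$. Put $G_1=1$, $G_{m+1}=0$ and

$$G_i=\frac{f_i^{-1}-f_{i-1}^{-1}}{f_i^{-\gamma}-f_{i-1}^{-\gamma}}\qquad(2\le i\le m).$$

These numbers are reciprocals of successive chord slopes of $x^\gamma$ on $[1,\infty)$, so $G_1>G_2>\dots>G_m>0$. Class $i$ is absent, independently, with probability $G_{i+1}/G_i$. Otherwise it places one order for the whole capacity. Arrivals are low-before-high.

Then $Z$ is the highest fare present, and $P(Z\le f_i)=G_i$. Summation by parts gives, for every $j$,

$$E\big[\max\{f_j,Z\}^{-\gamma}\big]=1+\sum_{i=2}^jG_i(f_i^{-\gamma}-f_{i-1}^{-\gamma})=\frac1{f_j},$$

and also

$$EZ^{-\varepsilon}=1+\sum_{i=2}^mG_i(f_i^{-\varepsilon}-f_{i-1}^{-\varepsilon})=\Delta_\gamma.$$

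Let $x_j$ be the sale of any policy to class $j$. If $x_j>0$, then $Z=\max\{f_j,Z\}$. This maximum depends only on later classes, so it is independent of $x_j$. Therefore

$$E[RZ^{-\gamma}]=\sum_jE[x_j]\,f_j\,E\big[\max\{f_j,Z\}^{-\gamma}\big]=\sum_jE[x_j]\le1.$$

Let $\tilde E$ denote expectation under the probability density $Z^{-\varepsilon}/\Delta_\gamma$. We have just shown that $\tilde E[R/Z]\le1/\Delta_\gamma$. By Jensen's inequality,

$$\frac{ER^{-\varepsilon}}{EZ^{-\varepsilon}}=\tilde E\big[(R/Z)^{-\varepsilon}\big]\ge\Delta_\gamma^{\,\varepsilon},$$

which is the required bound.

For an interval, apply this to $m$ geometrically spaced fares from $f_{\max}$ to $f_{\min}$. As $m\to\infty$, the sum in (1) tends to $\varepsilon\ell/\gamma$. □

**Corollary 1** *For every $F$ and $\gamma>1$,*

$$\frac1\Delta\ \le\ \rho_\gamma(F)\ \le\ \frac{\gamma}{\gamma-1}\cdot\frac1\Delta.$$

*In particular $\rho_\gamma(F)\to1/\Delta$ as $\gamma\to\infty$. For each $\gamma>1$, the infimum of $\rho_\gamma(F)$ over sets of $m$ fares is $1/m$, the same as without a forecast.*

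**Proof.** The robust policy gives the lower bound. Concavity of $x^{\varepsilon/\gamma}$ gives $1-r^\varepsilon\ge(\varepsilon/\gamma)(1-r^\gamma)$, so $\Delta_\gamma\ge(\varepsilon/\gamma)\Delta$. Finally, $\Delta\le m$, and $\Delta_\gamma\to m$ as all $r_i\to0$. □

The corollary leaves a wide gap when $\gamma$ is close to 1. The next theorem shows that $\Delta_\gamma$ has the right order there too.

**Theorem 3** *There is an absolute constant $c_0>0$ such that $\rho_\gamma(F)\ge c_0/\Delta_\gamma$ for every $F$ and every $\gamma>1$. The guarantee also holds for instances that are not monotone.*

The proof is in the Appendix. It divides the fares into blocks of logarithmic width $1/\varepsilon$ and runs exponential control in each block. We have not tried to make $c_0$ large.

### 2.2 Bid Price Control

For a wide interval of fares, the bound of Theorem 2 is exact in the limit.

**Theorem 4** *Fix $\gamma>1$ and let $F=[f_{\min},f_{\max}]$. As $\ell=\ln(f_{\max}/f_{\min})\to\infty$,*

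$$\rho_\gamma(F)=(1+o(1))\,\frac{\gamma}{(\gamma-1)\,\ell}.$$

*The guarantee also holds for instances that are not monotone.*

So the factor $\gamma/(\gamma-1)$ in Corollary 1 cannot be reduced. The policy, analyzed in the Appendix, uses the forecast only to choose one cutoff fare. Above the cutoff, it sells just enough to keep its revenue at a fixed fraction of the current offline optimum.

## 3 Conclusions

The two assumptions set aside in [1] are closely linked. With independent demand and relative risk aversion at most 1, mean demands alone give a guarantee that does not depend on the fares. With constant relative risk aversion above 1, the exact distribution improves the worst-case guarantee only by a bounded factor. The forecast-free ratio $1/\Delta$ is recovered in the limit of extreme risk aversion, even for a seller with a perfect statistical model.

We have not determined the best fare-independent constant for $0<\gamma<1$. For logarithmic utility and instances that are not monotone, we know only that it lies between $e^{-1-\pi^2/6}$ and $e^{-\pi^2/6}$. The corresponding constants for networks are also open.

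## Appendix

The weight $Z^{-\varepsilon}$ destroys independence. Both proofs bound it by a sum of weights that preserve independence. Fix $\kappa\ge1$, and for $x>0$ put

$$M(x)=\sum_t\varphi_td_t\mathbf 1\{\varphi_t>x\},\qquad w_x=e^{-\kappa M(x)/x}.$$

Let $P_x$ and $E_x$ refer to the distribution with density $w_x/Ew_x$. Since $w_x$ is a product over streams, the streams remain independent under $P_x$, with the same possible values.

**Lemma 3** (a) *If $Z<x$, then $M(x)<x$.*

(b) *Let $X$ be a set of positive numbers, any two of which differ by a factor of at least $b>1$. If $Z>0$, then*

$$\sum_{x\in X}x^{-\varepsilon}w_x\le\frac{1+C_\varepsilon}{1-b^{-\varepsilon}}\,Z^{-\varepsilon},\qquad\text{where }C_\varepsilon=\max_{y\ge1}y^{2\varepsilon}e^{1-y}.$$

**Proof.** (a) The demand at fares above $x$ is less than 1, since otherwise $Z\ge x$. The offline optimum therefore accepts all of it, and $M(x)\le Z<x$.

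(b) Put $y=Z/x$. A term with $y\le1$ is at most $Z^{-\varepsilon}y^\varepsilon$. If $y>1$, then $Z\le M(x)+x$ gives $w_x\le e^{1-y}$, so the term is at most $C_\varepsilon Z^{-\varepsilon}y^{-\varepsilon}$. Sum the two geometric series. □

**Proof of Theorem 3.** For $\gamma\ge2$ we have $\Delta_\gamma\ge\Delta/2$, and the robust policy suffices. So assume $\varepsilon<1$, and take $\kappa=1$.

*The blocks.* Let $x_1$ be the highest fare, and let $x_{j+1}$ be the highest fare not exceeding $e^{-1/\varepsilon}x_j$, as long as one exists. Block $j$ consists of the fares in $(e^{-1/\varepsilon}x_j,x_j]$. Let $J$ be the number of blocks. We claim that

$$\Delta\le2J/\varepsilon\qquad\text{and}\qquad J\le4\Delta_\gamma. \tag{5}$$

For an interval, both follow from $J-1\le\varepsilon\ell\le J$. Suppose $F$ is finite. The terms $1-r_i\le-\ln r_i$ within one block sum to at most $1/\varepsilon$, so $\Delta\le J+J/\varepsilon$. Next, $1-r^\gamma\le2(1-r)$, so each term of the sum in (1) is at least $(1-r_i^\varepsilon)/2$. Between $x_j$ and $x_{j+1}$,

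$$\sum(1-r_i^\varepsilon)\ge1-\prod r_i^\varepsilon\ge1-1/e.$$

Thus $\Delta_\gamma\ge1+(J-1)(1-1/e)/2\ge J/4$, which proves (5).

*The policy.* Give weight $1/3$ to the robust policy. For each block $j$, give weight $1/(3J)$ to each of two policies that ignore all other blocks. One is first-come, first-served. The other is exponential control, with means computed under $P_{x_j}$.

Let $Z_j$ be the offline optimum of block $j$ alone. Let $Y_j\ge1$ be the ratio of $Z_j$ to the revenue of its exponential control, with $Y_j=1$ if $Z_j=0$. Proposition 3, with $\alpha=1$ and $u=\ln$, gives $E_{x_j}\ln Y_j\le3$.

*Bounds on each outcome.* If no block has demand above 1, the first-come, first-served policies accept everything, and $R\ge Z/(3J)$. Otherwise let $j$ be the highest-fare block with demand above 1. The first-come, first-served policies of the higher blocks together earn $M(x_j)$. Also,

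$$Z\le M(x_j)+Z_j\le M(x_j)+x_j.$$

*Case I: $M(x_j)\ge x_j$.* Then $R\ge M(x_j)/(3J)\ge Z/(6J)$.

*Case II: $M(x_j)<x_j$.* Then $R\ge(M(x_j)+Z_j/Y_j)/(3J)\ge Z/(3JY_j)$. Moreover $Z\ge e^{-1/\varepsilon}x_j$ and $w_{x_j}\ge1/e$, so $Z^{-\varepsilon}\le e^2x_j^{-\varepsilon}w_{x_j}$.

*Taking expectations.* Put $Y=\max\{1,Z/(6JR)\}$. Then $Y\le Y_j$ in Case II, and $Y=1$ otherwise. Apply Lemma 3(b) with $b=e^{1/\varepsilon}$. Since $C_\varepsilon\le4/e$, its constant is at most 5. Hence

$$E[Z^{-\varepsilon}\ln Y]\le e^2\sum_jx_j^{-\varepsilon}E[w_{x_j}\ln Y_j]\le3e^2\sum_jx_j^{-\varepsilon}Ew_{x_j}\le15e^2\,EZ^{-\varepsilon}.$$

The robust policy and (5) give $Y\le1/\varepsilon$. So $Y^\varepsilon\le\varepsilon^{-\varepsilon}<2$, and consequently $Y^\varepsilon\le1+2\varepsilon\ln Y$. Therefore

$$ER^{-\varepsilon}\le(6J)^\varepsilon E[Z^{-\varepsilon}Y^\varepsilon]\le(6J)^\varepsilon(1+30e^2\varepsilon)\,EZ^{-\varepsilon}\le\big(6Je^{30e^2}\big)^\varepsilon EZ^{-\varepsilon}.$$

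By (5), we may take $c_0=e^{-30e^2}/24$. □

**Proof of Theorem 4.** Theorem 2 gives the upper bound. For the lower bound, scale the fares so that $F=[1,e^\ell]$. Fix $0<\delta<1/3$ and take $\kappa=\ln(1/\delta)$. Constants in $O(\cdot)$ depend only on $\gamma$ and $\delta$. Put

$$\beta=\frac{\varepsilon+\delta}{(\gamma+\delta)(1-\delta)},\qquad B=(\beta+\delta)\ell+3+\ln(1/\delta).$$

Write $G(x)=Ew_x=\prod_tG_t(x)$, where $G_t(x)$ is the mean of the factor of $w_x$ that belongs to stream $t$. Each $G_t$ is nondecreasing and right-continuous, and equals 1 for $x\ge e^\ell$. Let $x_0$ be the least $x\ge1$ with $G(x)\ge e^{-(\varepsilon+\delta)\ell}$.

*The policy.* The *tracking rule* considers only orders with fare at least $\delta x_0$. Suppose such an order $o$, with fare $f_o$, raises the offline optimum of the considered orders by $A_o$. The rule then sells $A_o/(f_oB)$, as far as capacity allows. This is at most the size of the order.

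Let $C=\sum_oA_o/f_o$. If $C\le B$, capacity suffices, and the rule earns at least $(Z-\delta x_0)/B$. We mix the tracking rule, first-come, first-served and the robust policy, with weights $1-2\delta$, $\delta$ and $\delta$.

*Step 1: a bound on $C$ for every arrival sequence.* Let $N(z,v)$ be the total demand with fare in $(z,v]$. For $x>x_0$ define

$$\Phi_x=\iint_{x_0\le z<v\le x}\min\{1,N(z,v)\}\,\frac{dv\,dz}{v^2}.$$

We claim that

$$C\le\Phi_x+3+\ln(1/\delta)\qquad\text{whenever }Z<x. \tag{6}$$

Let $N'(z)$ be the considered demand so far with fare above $z$. The offline optimum of the considered orders is $\int_0^\infty\min\{1,N'(z)\}\,dz$. Let $b_o(z)$ be the increase in the integrand caused by order $o$. It vanishes unless $f_o>z$, it is at most the size of $o$, and $\sum_ob_o(z)\le1$. We have $C=\int_0^\infty S(z)\,dz$, where $S(z)=\sum_ob_o(z)/f_o$. There are three ranges.

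- For $z<x_0$, $S(z)\le1/\max\{z,\delta x_0\}$. This contributes at most $1+\ln(1/\delta)$.
- For $x_0\le z<x$, writing $1/f_o=\int_{f_o}^\infty v^{-2}dv$ gives $S(z)\le\int_z^x\min\{1,N(z,v)\}v^{-2}dv+1/x$. This contributes at most $\Phi_x+1$.
- For $z\ge x$, Lemma 3(a) gives $S(z)\le M(x)/z^2\le x/z^2$. This contributes at most 1.

This proves (6).

*Step 2: the mean of $\Phi_x$.* Let $z<v\le x$, and put $\theta_t=E[(1-e^{-\kappa d_t})\mathbf 1\{z<\varphi_t\le v\}]$. On the event $z<\varphi_t\le v$, the factor of stream $t$ equals 1 in both $w_v$ and $w_x$, and is at most $e^{-\kappa d_t}$ in $w_z$. Hence $\theta_t\le G_t(v)-G_t(z)$. Using $G_t(x)\ge G_t(v)$, we get

$$E_xe^{-\kappa N(z,v)}=\prod_t\Big(1-\frac{\theta_t}{G_t(x)}\Big)\ge\prod_t\frac{G_t(z)}{G_t(v)}=\frac{G(z)}{G(v)}.$$

Also $\min\{1,N\}\le(1-e^{-\kappa N})/(1-\delta)$ for all $N\ge0$.

Put $\Lambda(y)=-\ln G(e^y)$ and $y_0=\ln x_0\ge0$. The function $\Lambda$ is nonincreasing, it vanishes for $y\ge\ell$, and $\Lambda(y_0)\le(\varepsilon+\delta)\ell$. Substituting $z=e^y$ and $v=e^{y+s}$ gives

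$$E_x\Phi_x\le\frac1{1-\delta}\int_0^\infty e^{-s}\int_{y_0}^{y_0+\ell}\Big(1-e^{-(\Lambda(y)-\Lambda(y+s))}\Big)dy\,ds.$$

The average of $\Lambda(y)-\Lambda(y+s)$ over $[y_0,y_0+\ell]$ is at most $s\Lambda(y_0)/\ell\le(\varepsilon+\delta)s$. By Jensen's inequality,

$$E_x\Phi_x\le\frac{\ell}{1-\delta}\int_0^\infty e^{-s}\big(1-e^{-(\varepsilon+\delta)s}\big)ds=\beta\ell.$$

*Step 3: concentration.* Let $\Phi_x^t$ be the value of $\Phi_x$ with stream $t$ deleted. Then

$$0\le\Phi_x-\Phi_x^t\le\int_0^{\varphi_t}\!\int_{\varphi_t}^\infty v^{-2}\,dv\,dz=1.$$

Concavity of $\min\{1,\cdot\}$ gives $\sum_t(\Phi_x-\Phi_x^t)\le\Phi_x$.

The Efron–Stein inequality [4, Theorem 3.1] states that a square-integrable function $\Phi$ of independent variables has variance at most $\sum_tE(\Phi-\Phi^t)^2$, whenever each $\Phi^t$ does not depend on variable $t$. So $\Phi_x$ has variance at most $\beta\ell$ under $P_x$. By Chebyshev's inequality,

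$$P_x\big(\Phi_x>(\beta+\delta)\ell\big)\le\frac{\beta}{\delta^2\ell}. \tag{7}$$

*Step 4: two bad events.* Let $\mathcal E_1=\{1\le Z<x_0\}$ and $\mathcal E_2=\{Z\ge x_0,\ C>B\}$. By Lemma 3(a), $Z<x$ implies $w_x\ge\delta$.

For $1\le x<x_0$, this gives $P(Z<x)\le G(x)/\delta\le e^{-(\varepsilon+\delta)\ell}/\delta$. Let $x\uparrow x_0$. Since $EZ^{-\varepsilon}\ge e^{-\varepsilon\ell}$,

$$E[Z^{-\varepsilon};\mathcal E_1]\le\delta^{-1}e^{-\delta\ell}\,EZ^{-\varepsilon}.$$

This is trivially true if $x_0=1$.

Split $\mathcal E_2$ according to $x/2\le Z<x$, for $x\in X=\{2x_0,4x_0,\dots\}$. By (6), (7) and Lemma 3(b),

$$E[Z^{-\varepsilon};\mathcal E_2]\le\sum_{x\in X}\Big(\frac x2\Big)^{-\varepsilon}\frac{Ew_x}{\delta}\cdot\frac{\beta}{\delta^2\ell}=O(1/\ell)\,EZ^{-\varepsilon}.$$

*Step 5: the guarantee.* Take $\ell$ large enough that $B\ge1/\delta$. There are three kinds of outcome.

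- If $Z<1$, total demand is below 1. First-come, first-served accepts all of it, so $R\ge\delta Z\ge Z/B$.
- If $Z\ge x_0$ and $C\le B$, the tracking rule gives $R\ge(1-2\delta)(1-\delta)Z/B\ge(1-3\delta)Z/B$.
- On $\mathcal E_1\cup\mathcal E_2$, the robust policy gives $R\ge\delta Z/(1+\ell)$.

Therefore, uniformly over instances and adversaries,

$$\frac{ER^{-\varepsilon}}{EZ^{-\varepsilon}}\le\Big(\frac{B}{1-3\delta}\Big)^\varepsilon+O(\ell^{\,\varepsilon-1}).$$

It follows that $\liminf_{\ell\to\infty}\ell\,\rho_\gamma(F)\ge(1-3\delta)/(\beta+\delta)$. As $\delta\to0$, the right side tends to $\gamma/(\gamma-1)$. □
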